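# Proving Curvature Propagation Unbiased by Summing over Edges

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof that Curvature Propagation (CP), due to Martens, Sutskever and Swersky, is an unbiased estimator of the Hessian of any function defined by a computational graph. Grouping one sum over the edges of the graph in two ways gives an exact identity which every reverse sweep satisfies. Its first derivative describes the output of CP, and its second derivative describes the Hessian. The argument needs no induction over nodes, no mixed Hessians between nodes and no matrix inverses. It covers the complex and real estimators together, under their original hypotheses, and applies unchanged to graphs with cycles.

## 1. Introduction

Learning algorithms often call for parts of a Hessian, such as its diagonal, that are too costly to compute exactly. Random estimates are then a natural substitute, and the first thing to establish about such an estimate is that its mean is correct.

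Extending a Gauss-Newton estimator of Chapelle and Erhan (2011), Martens et al. (2012) introduced CP, which adds suitably scaled noise at each node during a reverse sweep. Their main theorem says that the outer product of the resulting vector with itself has the Hessian as its mean. They approach it through recursions for the Hessians and Jacobians between pairs of nodes, followed by a series of lemmas.

In this paper we obtain the theorem from a single identity. The idea is to hold the vectors produced by a sweep fixed while the input of the graph varies. The function then splits exactly into a linear term and one remainder per node, and each remainder has zero derivative at the point of interest. The proof, given in full in Appendix A, uses only the chain and product rules. Its ingredients are classical in the theory of adjoint methods, and Section 4 credits them and compares the possible routes.

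## 2. Unbiasedness of CP

We first write back-propagation and both versions of CP as cases of one recursion. We then state the two theorems, with their original numbering, and the identity behind them.

### 2.1. Setting and notation

Consider a directed acyclic graph on nodes $1,\dots,L$, with source $1$ and sink $L$. Write $P_i$ and $C_i$ for the parents and children of node $i$. On input $y_1=z\in\mathbb R^n$ the graph computes

$$x_i=\sum_{k\in P_i}R_{i,k}\,y_k,\qquad y_i=f_i(x_i)\qquad (i>1) \tag{1}$$

and returns the scalar $f(z)=y_L$. Each $f_i:\mathbb R^{m_i}\to\mathbb R^{n_i}$ is twice differentiable, and the constant matrix $R_{i,k}$ places $y_k$ in its slot of $x_i$. Being compositions of these maps, $x_i(z)$ and $y_i(z)$ are twice differentiable too.

Fix an input $a$, and let $H$ be the Hessian of $f$ at $a$. With primes denoting Jacobians, put

$$D_i\equiv f_i'(x_i(a)),\qquad J_i\equiv x_i'(a).$$

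Sums written $\sum_i$ run over $2\le i\le L$. Transposes never involve complex conjugation.

### 2.2. Reverse sweeps and local curvature

A *sweep* starts from a scalar $p_L$ and vectors $e_i\in\mathbb C^{m_i}$ injected at the nodes $i>1$, and computes

$$p_k=\sum_{i\in C_k}R_{i,k}^\top\left(e_i+D_i^\top p_i\right)\qquad (k<L). \tag{2}$$

Its output is $p_1$. Back-propagation is the sweep with $p_L=1$ and all $e_i=0$, and we call its vectors $g_i$. The local curvature at node $i$ is the symmetric matrix

$$M_i\equiv\text{the Hessian of }x\mapsto g_i^\top f_i(x)\text{ at }x_i(a). \tag{3}$$

In the notation of Martens et al. (2012), $g_i^\top$ is $J^f_{y_i}$, and eqn. 3 is their eqn. 7.

### 2.3. The complex estimator

Choose any matrices $F_i\in\mathbb C^{\ell_i\times m_i}$ with $F_i^\top F_i=M_i$. Let $V=\{v_i\}$ consist of random vectors $v_i\in\mathbb R^{\ell_i}$ such that

$$\mathbb E[v_iv_i^\top]=I,\qquad \mathbb E[v_iv_j^\top]=0\quad(i\ne j). \tag{4}$$

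They need not be independent or have mean zero. Define $S(V)$ as the output of the sweep with $p_L=0$ and $e_i=F_i^\top v_i$. This is eqns. 12–14 of Martens et al. (2012), with the last substituted into the one before it.

**Theorem 2.1** (Martens et al., 2012). $\mathbb E[S(V)S(V)^\top]=H$.

### 2.4. The real estimator

Now take $v_i\in\mathbb R^{m_i}$, again satisfying eqn. 4. Define $T(V)$ and $U(V)$ as the outputs of the sweeps with $p_L=0$ and with $e_i=M_iv_i$ and $e_i=v_i$ respectively.

**Theorem 2.2** (Martens et al., 2012). $\mathbb E[T(V)U(V)^\top]=H$.

### 2.5. One identity for every sweep

A sweep sees node $i$ only through the linear map $D_i$. What it leaves out is the remainder

$$r_i(z)\equiv y_i(z)-D_i\,x_i(z).$$

The next lemma accounts for these remainders exactly. Note that $p_i$, $e_i$ and $D_i$ are constants in it, and only $z$ varies.

**Lemma 2.3.** *For every sweep and every input $z$,*

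$$p_1^\top z+\sum_i p_i^\top r_i(z)\;=\;p_L\,f(z)+\sum_i e_i^\top x_i(z). \tag{5}$$

Both theorems follow by differentiating eqn. 5 at $a$, once for the noisy sweeps and twice for back-propagation. The lemma and the theorems are proved in Appendix A.

## 3. Must the graph be acyclic?

Acyclicity guarantees that eqns. 1 and 2 have solutions, and that those of eqn. 1 are twice differentiable. The proof makes no other use of it, since it never orders the nodes. It therefore also covers models whose hidden states are defined by fixed-point equations.

**Theorem 3.1.** *Take any finite directed graph in which node $1$ has no parents and node $L$ has no children. Suppose that twice differentiable functions $x_i(z),y_i(z)$ with $y_1(z)=z$ satisfy eqn. 1 near $a$. Suppose also that the systems (2) defining $g$, $S$, $T$ and $U$ have solutions. Then Theorems 2.1 and 2.2 hold for any choice of these solutions.*

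## 4. Related work

The only published proof of Theorems 2.1 and 2.2 that we know of is that of Martens et al. (2012), and our description of it follows their main text. It is built on seven equations for mixed Hessians and Jacobians indexed by pairs of nodes (their eqns. 4–6 and 8–11), with side conditions on which node is an ancestor of which. The lemmas connecting these to the noise are deferred to a supplement. Bolshim and Kugaevskikh (2026) study similar pairwise recursions. Our proof uses none of them, and takes expectations only in its last step.

The formula $H=\sum_iJ_i^\top M_iJ_i$, which we derive along the way, is not new. Outer-product forms of the Hessian appear in Jackson and McCormick (1986). Gower and Mello (2012) prove the formula for graphs of scalar $C^2$ nodes in two ways. One enumerates paths in the graph of the gradient. The other rewrites the graph as a chain of maps on an enlarged state space and applies the second-order chain rule inductively (their Propositions 4.1 and 4.2 and Corollary 4.3). Wang et al. (2016) simplify the derivation of the associated algorithm using live variables. To obtain the CP theorems from these results, one must also identify the noisy sweep with the corresponding path sums or Jacobian products. Lemma 2.3 replaces the change of representation, the induction and this identification.

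Closest in spirit is the Lagrangian view of back-propagation (LeCun, 1988), which Srinivasan and Todorov (2021) use at second order on general graphs. The left side of eqn. 5 is the Lagrangian of the right side under the constraints (1), simplified using eqn. 2. Holding the multipliers fixed is the usual device of that theory. The two groupings of the edge sum are the argument behind the theorem of Tellegen (1952), and Wan and Beaufays (1996) derive gradient algorithms from this kind of network reciprocity. What we add is the observation that, in the form (5), one identity yields both the Hessian and the CP sample, with no derivatives taken in an enlarged space.

One can also stack the nodes into a block triangular system and differentiate its solution, as Rahimi (2026) does for layered networks. Our argument never forms or inverts this system, which is why Theorem 3.1 needs no invertibility assumption.

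## Appendix A. Proofs

**Proof of Lemma 2.3.** Sum $(e_i+D_i^\top p_i)^\top R_{i,k}\,y_k(z)$ over all edges $(k,i)$. Grouping the terms by $k$ using eqn. 2, and by $i$ using eqn. 1, gives

$$\sum_{k<L}p_k^\top y_k(z)=\sum_i\left(e_i+D_i^\top p_i\right)^\top x_i(z).$$

Add $p_L\,y_L(z)-\sum_ip_i^\top D_i\,x_i(z)$ to both sides. Since $y_1(z)=z$ and $y_L=f$, the result is eqn. 5. $\square$

**Proof of Theorems 2.1, 2.2 and 3.1.** By the chain rule,

$$r_i'(z)=\big[f_i'(x_i(z))-D_i\big]\,x_i'(z).$$

The bracket vanishes at $a$, so $r_i'(a)=0$. For the same reason, when we differentiate again at $a$, the product rule leaves only the term in which the bracket is differentiated. By eqn. 3, the Hessian of $g_i^\top r_i$ at $a$ is therefore $J_i^\top M_iJ_i$.

Now take the gradient of eqn. 5 at $a$ for any sweep with $p_L=0$, and take its Hessian at $a$ for back-propagation ($p_i=g_i$, $p_L=1$, $e_i=0$). These give, respectively,

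$$p_1=\sum_iJ_i^\top e_i\qquad\text{and}\qquad H=\sum_iJ_i^\top M_iJ_i.$$

Substitute $e_i=F_i^\top v_i$, $M_iv_i$ and $v_i$ into the first formula to obtain $S$, $T$ and $U$. Then by eqn. 4,

$$\mathbb E[SS^\top]=\sum_{i,j}J_i^\top F_i^\top\,\mathbb E[v_iv_j^\top]\,F_jJ_j=\sum_iJ_i^\top M_iJ_i=H,$$

$$\mathbb E[TU^\top]=\sum_{i,j}J_i^\top M_i\,\mathbb E[v_iv_j^\top]\,J_j=\sum_iJ_i^\top M_iJ_i=H.\qquad\square$$
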